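\documentclass[12pt, onecolumn]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\bx}{\mathbf{x}} \newcommand{\by}{\mathbf{y}} \newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}} \newcommand{\bv}{\mathbf{v}} \newcommand{\bk}{\mathbf{k}}
\newcommand{\bX}{\mathbf{X}} \newcommand{\bY}{\mathbf{Y}} \newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bV}{\mathbf{V}} \newcommand{\bC}{\mathbf{C}}
\newcommand{\cX}{\mathcal{X}} \newcommand{\cY}{\mathcal{Y}} \newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cU}{\mathcal{U}} \newcommand{\cC}{\mathcal{C}} \newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}} \newcommand{\cP}{\mathcal{P}} \newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}} \newcommand{\I}{\mathbb{I}}
\DeclareMathOperator{\cost}{cost} \DeclareMathOperator{\dist}{dist} \DeclareMathOperator{\Suc}{Suc}

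\begin{document}
\title{Time Sharing between Decoding and Compressing Is Optimal for Time-Division Random Codebooks on Discrete Memoryless Primitive Relay Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The discrete memoryless primitive relay channel is studied when the source uses i.i.d.\ random codebooks, and the relay mapping and the decoder are optimized after the codebooks have been drawn. The noises at the relay and the destination may be arbitrarily correlated. If the source divides the block among finitely many independent codebooks, the largest achievable rate is shown to be that of time sharing between decode-and-forward and compress-and-forward, with a strong converse. For a single codebook this rate is an upper bound. If, in addition, the mutual information from the source to the relay is at most that to the destination, the exact threshold is the compress-and-forward rate, so knowing the codebook gains the relay no rate. In particular, the Ahlswede--Han expression for channels with rate-limited state information at the decoder is exact for i.i.d.\ random codebooks, even when the state encoder knows the codebook.
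\end{abstract}

\section{Introduction}\label{S:Introduction}

A relay that cannot decode the source's message may still know the source's codebook. The compress-and-forward scheme of \cite{CEG} ignores this knowledge and quantizes the relay's observation as though the input were an i.i.d.\ sequence. Wu and Xie \cite{WuXie} asked whether anything is lost in this way for a random codebook. They answered the question for lossless compression: when the relay cannot decode, its observation has the same entropy rate with and without the codebook. The destination, however, only wants the message, and the relay may apply any mapping tailored to the codebook. Whether such a mapping can raise the communication rate is not decided by an entropy computation.

We study this question for the discrete memoryless primitive relay channel $p(y,z|x)$, in which the relay observes $Y$, the destination observes $Z$, and a noiseless link of rate $R_0$ joins them. Suppose that the source divides the block among finitely many independent i.i.d.\ codebooks. We show that no relay mapping then beats time sharing between decode-and-forward and compress-and-forward. For a single codebook with $I(X;Y)\le I(X;Z)$, it follows that compress-and-forward is exactly optimal. For a single codebook with $I(X;Y)>I(X;Z)$, the time-sharing rate is an upper bound that we do not show to be tight in general.

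The closest earlier results concern \emph{oblivious} relays, which by assumption do not know the codebook \cite{SSSK}, \cite{SES}, \cite{AZCS}. In particular, Simeone, Erkip and Shamai \cite{SES} showed that compress-and-forward is optimal for the oblivious primitive relay channel. These converses average over the codebook with the relay mapping held fixed, which is not possible here. The optimal rates of random codebooks were found in \cite{BEK} for interference networks, where only the decoders are optimized. For arbitrary codebooks there are improvements of the cut-set bound \cite{WOX}, \cite{EGN}, which do not meet the known achievable rates in general. A recent claim that decoding and compressing exhaust the capacity of the relay channel \cite{Ponniah} was refuted in \cite{Shiu}. The flaw was traced there to replacing a block mapping at the relay by a single-letter test channel.

When $Y$ is independent of $X$, the relay is an encoder of the channel state. Ahlswede and Han \cite{AH} conjectured that compress-and-forward achieves capacity in this case, and this was confirmed for special channels in \cite{CoverKim}, \cite{ARY}. Our result gives their formula for all such channels, for i.i.d.\ random codebooks. This case also shows why equipartition of the relay's observation, or soft covering \cite{HV}, \cite{Cuff}, says little about the problem: here the observation is exactly i.i.d.\ under every codebook.

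There are far too many relay mappings for a union bound. Instead, we turn the relay's observation into the destination's, one short block at a time. At each stage we show that, for an i.i.d.\ input, the likelihood functions induced by \emph{any} relay mapping have approximations whose description cost is bounded by a single-letter mutual information. As long as this quantity is below the rate, the approximations remain valid on the codebook. If it stays below the rate to the end, the destination cannot decode. Otherwise, the relay must have spent a corresponding part of its link on describing noise.

Section \ref{S:Pre} gives the model and a notion of typical codebook, and Section \ref{S:results} states the results. Section \ref{S:Short} constructs the approximations, Section \ref{S:WHP} shows that a random codebook is typical, and Section \ref{S:Key} combines the two. The relay rates are derived in Section \ref{S:Relay}.

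\section{Preliminaries}\label{S:Pre}

Consider a discrete memoryless channel $(\cX,p(y,z|x),\cY\times\cZ)$ with finite alphabets. Bold letters denote sequences, and logarithms are to base 2. A \emph{relay mapping} is a conditional distribution $f(j|\by)$, $\by\in\cY^n$, on at most $2^{nR_0}$ indices. A \emph{decoder} forms an estimate $\hat W$ of the uniform message $W$ from $(J,\bZ)$. For a codebook $\cC=\{\bx(1),\ldots,\bx(M)\}$, let $\Suc(\cC)$ be the largest probability of $\hat W=W$ over all relay mappings and decoders.

\subsection{Random Codebooks}

A \emph{random codebook} $\bC$ of rate $R$ with respect to $p_0(x)$ has $M=\lceil 2^{nR}\rceil$ codewords, all of whose symbols are drawn independently from $p_0$.

\begin{definition}
Fix finitely many triples $(\alpha_k,p_k,R_k)$ with $\alpha_k>0$ and $\sum_k\alpha_k=1$. A \emph{time-division random codebook} splits the block into segments of lengths $n_k$, with $n_k/n\to\alpha_k$. Segment $k$ carries an independent message $W_k$, using an independent random codebook of rate $R_k$ with respect to $p_k$. The total rate is $R=\sum_k\alpha_kR_k$. The relay and the decoder may process all the segments jointly.
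\end{definition}

Two distributions will be compared. Under $P$, the input $\bX$ is i.i.d.\ according to $p_0$. Under $P_\cC$, it equals $\bx(W)$. The conditional distribution of $(\bY,\bZ,J)$ given $\bX$ is the same under both. For a function $h$ of $\bx$, we write $Ph$ and $P_\cC h$ for its two means.

\subsection{Two Relay Schemes}

Let $p_0(x,y,z)=p_0(x)p(y,z|x)$, and let $U$ range over finite random variables for which $U\to Y\to(X,Z)$ is a Markov chain. Define
\begin{align*}
R_{\rm DF}(p_0,R_0)&:=\min\{I(X;Y),\ I(X;Z)+R_0\},\\
R_{\rm CF}(p_0,R_0)&:=\max\{I(X;U,Z): I(U;Y|Z)\le R_0\}.
\end{align*}
Every rate below either quantity is achieved by a random codebook with respect to $p_0$, with vanishing average error probability \cite{CEG}, \cite{Kim}. For $R_{\rm CF}$, the relay mapping need not depend on the codebook. By including a time-sharing variable in $U$, one sees that $R_{\rm CF}$ is concave in $R_0$.

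\begin{definition}
For a nonempty set $\cP$ of input distributions, $R^*_\cP(\cdot)$ is the least concave function on $[0,\infty)$ that lies above $R_{\rm DF}(p,\cdot)$ and $R_{\rm CF}(p,\cdot)$ for all $p\in\cP$.
\end{definition}

\begin{definition}
$\cR(p_0)$ is the convex hull of the point $(I(X;Y),0)$ and all the points $(I(X;U,Z),\,I(U;Y|X,Z))$.
\end{definition}

The support lemma allows $U$ to be limited to $|\cY|+1$ values, so $\cR(p_0)$ is compact.

\subsection{Typical Codebooks}

\begin{definition}
A \emph{length function} on a finite set $\Omega$ assigns to each $G\subseteq\Omega$ a number $\ell(G)\in[1,\infty]$, with $\sum_G2^{-\ell(G)}\le1$. The \emph{cost} of a function $h\ge0$ on $\Omega$ is
\[
\cost_\ell(h):=\min\Big\{\sum_G\alpha_G\,\ell(G):\ h=\sum_G\alpha_G\I_G,\ \alpha_G\ge0\Big\},
\]
where $\I_G$ is the indicator of $G$ and $0\cdot\infty=0$.
\end{definition}

The cost is subadditive and positively homogeneous, and it is at least $\max h$.

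\begin{definition}\label{D:TCB}
Let $\ell$ be a length function on $\cX^n$. A codebook $\cC$ with $M$ codewords is \emph{$\ell$-typical} if, for all $h,h'\ge0$,
\begin{equation}\label{E:typical}
\big|\,P_\cC|h-h'|-P|h-h'|\,\big|\le\frac{Ph+Ph'}{n}+\frac{n^3}{M}\big(\cost_\ell(h)+\cost_\ell(h')\big).
\end{equation}
\end{definition}

Defining typical codebooks by a uniform law of large numbers follows \cite{WuXie}. Our condition is a different one, and no result of \cite{WuXie} is used in the proofs.

\section{Main Results}\label{S:results}

In the following theorems, the channel $p(y,z|x)$ and the link rate $R_0\ge0$ are arbitrary, and convergence in probability refers to the draw of the codebook.

\begin{theorem}\label{T:TD}
Let $\cP$ be a nonempty set of input distributions.
\begin{enumerate}
\item If $0\le R<R^*_\cP(R_0)$, some time-division random codebook of rate $R$, with distributions in $\cP$, has $\Suc(\bC)\to1$ in probability.
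\item If $R>R^*_\cP(R_0)$, every time-division random codebook of rate $R$, with distributions in $\cP$, has $\Suc(\bC)\to0$ in probability.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{T:single}
Let $\bC$ be a random codebook of rate $R$ with respect to $p_0$, and suppose that $I(X;Y)\le I(X;Z)$. Then, in probability,
\[
\Suc(\bC)\to\begin{cases}1&\text{when }R<R_{\rm CF}(p_0,R_0),\\ 0&\text{when }R>R_{\rm CF}(p_0,R_0).\end{cases}
\]
In the first case, a relay mapping that does not depend on $\bC$ suffices.
\end{theorem}

If $Y$ is a state independent of $X$, the hypothesis holds for every $p_0$, and $\max_{p_0}R_{\rm CF}(p_0,R_0)$ is the Ahlswede--Han expression.

Both converses rest on the next theorem. It bounds from below the number of bits of $J$ that only describe noise, that is, the information density of $J$ and $\bY$ given $(\bX,\bZ)$.

\begin{theorem}\label{T:key}
Let $\bC$ be a random codebook of rate $R$ with respect to $p_0$, and let $w\ge0$. Suppose that no $(r,s)\in\cR(p_0)$ has $r\ge R$ and $s\le w$. Then
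\begin{equation}\label{E:key}
\sup\ P_\bC\Big(\hat W=W,\ \log\frac{f(J|\bY)}{P(J|\bX,\bZ)}\le nw\Big)\to0\quad\text{in probability},
\end{equation}
where the supremum is over all relay mappings and decoders.
\end{theorem}

\begin{remark}
For a single codebook with $I(X;Y)>I(X;Z)$, Theorem \ref{T:TD} places the best rate between $\max\{R_{\rm DF},R_{\rm CF}\}$ and $R^*_{\{p_0\}}(R_0)$. We do not close this gap where it exists. Nothing is claimed about superposition codebooks or structured codes, so the theorems do not determine the capacity.
\end{remark}

\section{Short Descriptions of the Likelihood Functions}\label{S:Short}

In this section all probabilities refer to $P$, and no codebook is involved. The goal is Lemma \ref{L:approx}, for which four lemmas are needed.

\subsection{Constants and Conventions}

Let $p_0,R,w$ be as in Theorem \ref{T:key}. Delete the letters of $\cX$ and $\cY$ that have probability zero, and put $V=(X,Z)$. Call $y,y'$ \emph{adjacent} if $p_0(v|y)p_0(v|y')>0$ for some $v$. Fix $\eta\in(0,1)$, and choose constants in the following order.

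\begin{enumerate}
\item By compactness, there is $\delta>0$ such that
\begin{equation}\label{E:delta}
(r,s)\in\cR(p_0),\ r\ge R-7\delta\quad\Longrightarrow\quad s\ge w+5\delta.
\end{equation}
\item Take $0<\kappa\le1/(2|\cY|)$ with $h_2(\kappa|\cY|)+\kappa|\cY|\log|\cY|\le\delta$, where $h_2$ is the binary entropy function.
\item Take $\lambda\in(0,1)$ with the following property. If a distribution of $Y$ has connected support and all its nonzero masses are at least $\kappa$, and $V$ is generated by $p_0(v|y)$, then
\begin{equation}\label{E:gap}
\|\E[g(Y)|V]\|_2\le\lambda\|g(Y)\|_2\quad\text{whenever }\E g(Y)=0.
\end{equation}
Such a $\lambda$ exists by compactness, because equality of the two norms forces $g$ to agree on adjacent letters of the support.
\item Take $c_0\in(0,1)$ with $\log(1+c_0|\cY|)\le\delta$. Put $A=1+\log c_0/\log\lambda$ and $\gamma=\delta\eta/(3A)$.
\item Take a finite set $\cU$ of distributions on $\cY$ such that every distribution on $\cY$ is pointwise at most $2^\gamma u$ for some $u\in\cU$. (Round up to a fine grid and normalize.)
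\item Take an integer $q\ge2$ with $2\log|\cY|\le q\gamma$ and $\log(|\cX||\cZ|)\le q\delta$.
\end{enumerate}

We may assume that $q^{q+1}$ divides $n$, by appending a bounded number of random symbols to each codeword and having the relay and the decoder ignore them. Then $\log M=nR+O(1)$.

A quantity is \emph{negligible} if it is $O(n^{-c})$ for every $c$. All asymptotic estimates may depend on the constants above, but are uniform in the relay mapping and in the types that appear. Let $\zeta=2^{-n^{1/4}}$, and let $N=2^{o(n)}$ be the size of a Hamming ball of radius $n^{2/3}$ in $(\cX\times\cZ)^n$.

\subsection{Blocks and Classes}

Fix a relay mapping $f$. Given an ordered partition of the coordinates into $L$ blocks of size $b=n/L$, write $\bY_l$ for the part of $\bY$ in block $l$, $\bY_{>l}$ for the part in the later blocks, and so on. Put
\[
B_l:=(J,\bV_{<l},\bY_{>l}).
\]
The first lemma is a variant of the pinning lemma of \cite{Montanari}, \cite{RT}. It is proved in Appendix \ref{A:A}.

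\begin{lemma}\label{L:pin}
There is a partition with $L\in\{q,q^2,\ldots,q^q\}$ such that
\[
\sum_{l=1}^L\Big[\sum_{i\in\text{block }l}H(Y_i|B_l)-H(\bY_l|B_l)\Big]\le\gamma n.
\]
\end{lemma}

Fix this partition. For a joint type $\tau$ of length $b$ on $\cU\times\cY$, the \emph{shell} $T_\tau(\bu)$ is the set of $\by\in\cY^b$ whose joint type with $\bu$ is $\tau$. Call $\tau$ \emph{admissible} if each entry of its $\cY$-marginal is within $n^{-1/3}$ of $p_0(y)$.

Lemma \ref{L:pin} says that $\bY_l$ has, on average, nearly a product distribution given $B_l$. The next lemma shows that the size of the departure can be predicted from $(J,\bY)$ alone.

\begin{lemma}\label{L:class}
There are lists $\cL(B_l)\subseteq\cU^b$ of size at most $N$, and a function
\[
\Pi=(\tau_1,\ldots,\tau_L,\epsilon_1,\ldots,\epsilon_L,\phi)
\]
of $(J,\bY)$, called the \emph{class}, with the following properties. Each $\tau_l$ is a joint type, each $\epsilon_l$ is an integer in $[0,b\log|\cY|+1]$, and $\phi=\lceil-\log f(J|\bY)\rceil$.
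\begin{enumerate}
\item Except with negligible probability, for every $l$,
\begin{equation}\label{E:flat}
\bY_l\in\bigcup_{\bu\in\cL(B_l)}T_{\tau_l}(\bu)\quad\text{and}\quad P(\bY_l|B_l)\le2^{\epsilon_l-bH_{\tau_l}(Y|U)}.
\end{equation}
\item With probability at least $1-\eta-o(1)$, the class is \emph{regular}. This means that every $\tau_l$ is admissible, $A\sum_l\epsilon_l\le\delta n$, and $\phi\le n(R_0+1)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
We use the blowing-up lemma \cite{Marton}. If a set has probability at least $\zeta$ under a product measure on at most $n$ coordinates, then the points at Hamming distance more than $t+\sqrt{(n/2)\ln(1/\zeta)}$ from it have probability at most $e^{-2t^2/n}$. In particular, the points at distance more than $n^{2/3}$ have negligible probability.

For each $i$ in block $l$, choose $u_i\in\cU$ with $P(Y_i=\cdot\,|B_l)\le2^\gamma u_i$. This defines a sequence $\bu(B_l)$. Put
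\[
\Delta_l:=\log\frac{P(\bY_l|B_l)}{\prod_iu_i(Y_i)}.
\]
The negative part of a log-likelihood ratio has mean at most 1. Hence Lemma \ref{L:pin} gives $\sum_l\E\Delta_l^+\le2\gamma n+L$.

Call two possible values of $B_l$ \emph{neighbors} if they differ only in $\bv_{<l}$, and in at most $n^{2/3}$ coordinates. Let $\cL(\beta)$ consist of the sequences $\bu(\beta')$ for the neighbors $\beta'$ of $\beta$.

Now condition on $(J,\bY)$. The coordinates of $\bV$ are then independent. Let $S_l=-\log P(\bY_l|B_l)$, and let $\Theta_l$ be the joint type of $(\bu(B_l),\bY_l)$. Both are functions of $\bV_{<l}$. Let $\sigma_l$ be the least $\sigma$ for which $\{S_l\le\sigma\}$ has conditional probability at least $\zeta$. Among the values of $\Theta_l$ with conditional probability at least $\zeta$, let $\tau_l$ minimize $H_\tau(Y|U)$. Put
\[
\epsilon_l:=\big\lceil(bH_{\tau_l}(Y|U)-\sigma_l)^+\big\rceil.
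\]
Blowing up $\{\Theta_l=\tau_l\}$ gives the first part of (\ref{E:flat}). The second part holds whenever $S_l\ge\sigma_l$, which fails with probability at most $\zeta$.

For part 2), let $\bar\nu_\beta$ be the sum of the distributions $P(\bY_l=\cdot\,|\beta')$ over the neighbors $\beta'$ of $\beta$. Its total mass is at most $N$. Except with negligible probability,
\[
2^{-\sigma_l}\le\bar\nu_{B_l}(\bY_l)\le(N/\zeta)\,P(\bY_l|B_l).
\]
The first inequality comes from blowing up $\{S_l\le\sigma_l\}$, and the second from Markov's inequality. Thus $\sigma_l\ge S_l-o(n)$. Since there are polynomially many types, we also have, except with negligible probability,
\[
bH_{\tau_l}(Y|U)\le bH_{\Theta_l}(Y|U)\le-\sum_i\log u_i(Y_i).
\]
Together these give $\epsilon_l\le\Delta_l^++o(n)$. Hence $\E\sum_l\epsilon_l\le3\gamma n$ for large $n$, and $A\sum_l\epsilon_l>\delta n$ has probability at most $\eta$. The $\cY$-marginal of $\tau_l$ is the type of $\bY_l$, so admissibility fails with negligible probability. Finally, $\phi>n(R_0+1)$ has probability at most $2^{1-n}$.
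\end{IEEEproof}

There are only polynomially many regular classes.

\subsection{One Block}

Let $\tau$ be admissible. Call $y$ \emph{rare} for $u$ if $\tau(y|u)<\kappa$. Define $K=K(u,y)$ to be $\{y\}$ if $y$ is rare. Otherwise let it be the connected component of $y$ among the letters that are not rare. This is an approximate form of the G\'acs--K\"orner common part \cite{GK} of $Y$ and $V$ given $U$.

Let $p_\tau$ be the distribution $\tau(u,y)p_0(v|y)$. If $Y$ is not rare, then $(U,V)$ determines $K$. So $H_\tau(K|U,V)\le\delta$ by the choice of $\kappa$. Define
\[
r(\tau):=I(X;U,K,Z),\qquad s(\tau):=I(U,K;Y|X,Z),
\]
both computed under $p_0(x,y,z)\tau(u|y)$. Then $(r(\tau),s(\tau))\in\cR(p_0)$. This distribution is within $o(1)$ of $p_\tau$, so the chain rule gives
\begin{align}
I_\tau(X;U,Z)+H_\tau(K|U,Z)&\le r(\tau)+\delta+o(1),\label{E:r}\\
H(Y|V)-H_\tau(Y|U,V)&\ge s(\tau)-\delta-o(1).\label{E:s}
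\end{align}

A tuple of sequences is \emph{$\tau$-typical} if its joint type is within $n^{-1/3}$ of the corresponding marginal of $p_\tau$ in each entry, and vanishes where that marginal does. The nonzero entries of $p_\tau$ are $\Omega(1/n)$, so the usual estimates for typical sequences hold with an error $o(n)$ in the exponent.

Below, $\dist$ is the $L^1$ distance, and $\mathbb{R}_+\cD$ is the set of nonnegative multiples of members of $\cD$.

\begin{lemma}\label{L:block}
Let $\tau$ be admissible and $0\le\epsilon\le b\log|\cY|+1$. There are a number $\Lambda\ge1$ and a finite set $\cD$ of distributions on $\cX^b$, each satisfying $D(\bx)\le\Lambda P(\bx)$, such that
\begin{equation}\label{E:block}
\Lambda\log(2|\cD|)\le2^{b(r(\tau)+2\delta)+A\epsilon+o(n)}
\end{equation}
and the following holds. Let $\nu$ be a measure on $\cY^b$ of mass at most 1, supported on at most $N$ shells $T_\tau(\bu)$, with $\nu(\by)\le2^{\epsilon-bH_\tau(Y|U)}$. Put $\nu(\bx,\bz)=\sum_\by\nu(\by)P(\bx,\bz|\by)$. Then $\sum_\bz\dist(\nu(\cdot,\bz),\mathbb{R}_+\cD)$ is negligible.
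\end{lemma}

\begin{IEEEproof}
Write $\nu=\sum_{\bu\in\cL}\nu_\bu$, where $|\cL|\le N$ and $\nu_\bu\le\nu$ is supported on the nonempty shell $T_\tau(\bu)$. Let $Q_\bu(\by)=\prod_i\tau(y_i|u_i)$, which equals $2^{-bH_\tau(Y|U)}$ on that shell. Then $\nu_\bu=\rho_\bu Q_\bu$ with $0\le\rho_\bu\le2^\epsilon$. Extend both measures to $(\by,\bk,\bv)$ by setting $k_i=K(u_i,y_i)$ and generating $\bv=(\bx,\bz)$ from $P(\bv|\by)$.

\emph{Bounding the density.} Let $\nu'_\bu(\bx,\bz)$ be the sum of $\nu_\bu(\bk,\bx,\bz)$ over the $\bk$ for which $(\bu,\bk,\bx,\bz)$ is $\tau$-typical. By Hoeffding's inequality, this removes a negligible fraction of the mass. Next discard the pairs $(\bu,\bz)$ with $\nu'_\bu(\bz)<\zeta Q_\bu(\bz)/N$, which removes mass at most $\zeta$. For the remaining pairs,
\[
\nu'_\bu(\bx,\bz)\le2^\epsilon Q_\bu(\bz)\,2^{bI_\tau(X;U,Z)+o(n)}P(\bx)\le\Lambda\,\nu'_\bu(\bz)P(\bx),
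\]
with $\Lambda=2^{\epsilon+bI_\tau(X;U,Z)+o(n)}$. Let $\nu'$ be the sum over $\bu$ of what remains. Each conditional distribution $\nu'(\cdot|\bz)$ then lies in the set $\cD_\Lambda$ of distributions bounded by $\Lambda P$.

\emph{Bounding the dimension.} Fix $\bu$ and $\bk$. Under $Q_\bu(\cdot|\bk)$, the pairs $(Y_i,V_i)$ are independent, and each satisfies (\ref{E:gap}). Let $\rho^{\le d}_{\bu,\bk}$ be the orthogonal projection of $\rho_\bu$ onto the span of the functions of at most $d$ coordinates of $\by$. Conditional expectation given $\bV$ is a tensor product of operators that fix constants and contract mean-zero functions by $\lambda$ (cf.\ \cite{Witsenhausen}). Therefore
\[
\big\|\E[\rho_\bu-\rho^{\le d}_{\bu,\bk}\,|\,\bk,\bV]\big\|_2\le\lambda^d2^\epsilon\le\frac{\zeta}{N}
\qquad\text{for }d=\Big\lceil\frac{\epsilon+\log(N/\zeta)}{\log(1/\lambda)}\Big\rceil .
\]
Since $\nu_\bu(\bk,\bv)=Q_\bu(\bk,\bv)\E[\rho_\bu|\bk,\bv]$, replacing $\rho_\bu$ by $\rho^{\le d}_{\bu,\bk}$ in the retained terms changes $\nu'$ by at most $\zeta$ in $L^1$. For each $\bz$, the result lies in the linear span $\mathcal{S}$ of the functions
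\[
\bx\mapsto Q_\bu(\bk,\by_S,\bx,\bz)\,\I\{(\bu,\bk,\bx,\bz)\text{ is $\tau$-typical}\},
\]
indexed by $\bu\in\cL$, $\bk$, a set $S$ of at most $d$ coordinates, and $\by_S$. For given $(\bu,\bz)$, at most $2^{bH_\tau(K|U,Z)+o(n)}$ sequences $\bk$ give a nonzero function. Also,
\[
\sum_{i\le d}\binom bi|\cY|^i\le c_0^{-d}(1+c_0|\cY|)^b .
\]
Hence
\begin{equation}\label{E:dim}
\dim\mathcal{S}\le2^{b(H_\tau(K|U,Z)+\delta)+(A-1)\epsilon+o(n)},
\qquad\sum_\bz\nu'(\bz)\dist(\nu'(\cdot|\bz),\mathcal{S})\le\zeta.
\end{equation}

\emph{Choosing $\cD$.} The space $\mathcal{S}$ is determined by $(\cL,\bz)$, and the logarithm of the number of such pairs is $2^{o(n)}$. In each space take a $\zeta$-net of the $L^1$ ball of radius 2, with at most $(1+4/\zeta)^{\dim\mathcal{S}}$ points. Replace each point by a nearest point of $\cD_\Lambda$, and let $\cD$ be the union of the resulting sets. Then (\ref{E:block}) follows from (\ref{E:r}) and (\ref{E:dim}). A point of $\mathcal{S}$ nearest to a distribution has norm at most 2. So every $D\in\cD_\Lambda$ satisfies $\dist(D,\cD)\le2\dist(D,\mathcal{S})+2\zeta$, and the last claim follows from (\ref{E:dim}).
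\end{IEEEproof}

\subsection{Adding a Block}

The next lemma extends a description by one block while multiplying the cost by only about $\Lambda\log|\cD|$. It combines Maurey's sampling argument \cite{Pisier} with Yatracos' minimum distance estimate.

\begin{lemma}\label{L:add}
Let $a+b\le n$, let $\ell$ be a length function on $\cX^a$, and let $m\ge3$ be an integer. Let $\cD$ be a finite nonempty set of distributions on $\cX^b$ bounded by $\Lambda P$. There is a length function $\ell'$ on $\cX^a\times\cX^b$ with the following property. If $g(\bx,\xi)\ge0$ has $\Gamma:=\sum_\xi\cost_\ell(g(\cdot,\xi))<\infty$, then some $h\ge0$ satisfies
\begin{equation}\label{E:addcost}
\cost_{\ell'}(\min\{h,\theta\})\le O(n^3)\,m\Lambda\Gamma\quad\text{for all }\theta\in(0,\infty],
\end{equation}
and
\begin{align}
&\sum_{\bx,\xi}P(\bx)\,|g(\bx,\xi)-P(\xi)h(\bx,\xi)|\nonumber\\
&\quad\le O(1)\Big[\sum_\bx P(\bx)\dist(g(\bx,\cdot),\mathbb{R}_+\cD)+\sqrt{\frac{\log(2|\cD|)}{m}}\sum_{\bx,\xi}P(\bx)g(\bx,\xi)+m\Gamma2^{-n^2}\Big].\label{E:adderr}
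\end{align}
\end{lemma}

\begin{IEEEproof}
We use the following result \cite[Ch.~6]{DL}. There is a rule, depending only on $\cD$, that maps $m$ independent samples from any distribution $\mu$ to some $\hat D\in\cD$ with
\begin{equation}\label{E:yatracos}
\E\|\hat D-\mu\|_1\le3\dist(\mu,\cD)+4\sqrt{\ln(2|\cD|^2)/(2m)}.
\end{equation}

Assume $g\ne0$. Write $g(\bx,\xi)=\sum_G\alpha_{G,\xi}\I_G(\bx)$ with $\sum\alpha_{G,\xi}\ell(G)=\Gamma$, and put $\alpha=\sum\alpha_{G,\xi}\le\Gamma$. Draw independent pairs $(G_t,\xi_t)$, $t=1,2,\ldots$, with probabilities $\alpha_{G,\xi}/\alpha$. Say that $t$ \emph{hits} $\bx$ if $\bx\in G_t$. With $c(\bx)=\sum_\xi g(\bx,\xi)$, a hit has probability $c(\bx)/\alpha$. The values $\xi_t$ at the hits are independent with distribution $\mu_\bx=g(\bx,\cdot)/c(\bx)$.

Let $T(\bx)$ be the time of the $m$th hit, and let $\hat D_\bx$ be the estimate from the first $m$ hits. Define
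\[
\hat c(\bx)=\frac{\alpha(m-1)}{T(\bx)-1},\qquad
h_i(\bx,\xi)=\hat c(\bx)\frac{\hat D_\bx(\xi)}{P(\xi)}\,\I\{2^{i-1}<T(\bx)\le2^i\},\qquad h=\sum_{i=1}^{n^2}h_i.
\]
If $c(\bx)=0$, there are no hits and $h(\bx,\cdot)=0$.

\emph{The cost.} The function $h_i/\alpha$ is determined by $i$ and the first $2^i$ pairs, and it has at most $|\cX|^n$ nonempty superlevel sets. Give each of these sets the length
\[
2\log n+n\log|\cX|+\sum_{t\le2^i}\big(\ell(G_t)+n\log|\cX|\big)\ \le\ O(n)\sum_{t\le2^i}\ell(G_t).
\]
Let $\ell'$ of a set be the least length that it receives over all $i$ and all sequences of pairs, or $\infty$ if it receives none. This is a length function, and it does not depend on $g$.

Since $h_i\le2\alpha m\Lambda2^{-i}$ and the $h_i$ have disjoint supports, integration over the superlevel sets gives, for every $\theta$,
\[
\cost_{\ell'}(\min\{h,\theta\})\le O(n)\sum_{i=1}^{n^2}\alpha m\Lambda2^{-i}\sum_{t\le2^i}\ell(G_t).
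\]
As $\E\,\ell(G_t)=\Gamma/\alpha$, the right side has mean $O(n^3)m\Lambda\Gamma$.

\emph{The error.} Fix $\bx$ with $c=c(\bx)>0$. The negative binomial variable $T$ satisfies
\[
\E\frac{m-1}{T-1}=\frac c\alpha,\qquad \E\frac{(m-1)(m-2)}{(T-1)(T-2)}=\frac{c^2}{\alpha^2},\qquad \E T=\frac{m\alpha}c.
\]
Hence $\E|\hat c-c|\le c/\sqrt{m-2}$ and $c\Pr(T>2^{n^2})\le m\Gamma2^{-n^2}$. Moreover, $c\dist(\mu_\bx,\cD)\le2\dist(g(\bx,\cdot),\mathbb{R}_+\cD)$. The error at $\bx$ is at most
\[
|\hat c-c|+c\|\hat D_\bx-\mu_\bx\|_1+c\,\I\{T>2^{n^2}\},
\]
so (\ref{E:yatracos}) gives (\ref{E:adderr}) in expectation. By Markov's inequality, some realization keeps both the cost bound and the error within three times their means.
\end{IEEEproof}

\subsection{All Blocks}

For $0\le l\le L$, let
\[
O_l:=(J,\bZ_{\le l},\bY_{>l}).
\]
Thus $O_0$ is what the relay knows, and $O_L$ is what the destination knows. For a regular class $\pi$, put
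\[
g_l(o|\bx_{\le l}):=P(\Pi=\pi,\ O_l=o\,|\,\bX_{\le l}=\bx_{\le l}).
\]

\begin{lemma}\label{L:approx}
There are length functions $\ell_l$ on $\cX^{lb}$, which depend on $f$ only through $(L,\pi)$, and functions $\hat g_l(o|\cdot)\ge0$, such that $\sum_oP|\hat g_l(o|\cdot)-g_l(o|\cdot)|$ is negligible and
\begin{equation}\label{E:approx}
\sum_o\ \sup_{\theta\in(0,\infty]}\cost_{\ell_l}\big(\min\{\hat g_l(o|\cdot),\theta\}\big)\le2^{\sum_{k\le l}[b(r(\tau_k)+2\delta)+A\epsilon_k]+o(n)}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
For $l=0$, the functions $g_0(o)$ are constants with sum at most 1. Take $\hat g_0=g_0$ and $\ell_0\equiv1$.

Let $l\ge1$ and $o=(j,\bz_{\le l},\by_{>l})$. Given $\bY_l$, the block $\bV_l$ is independent of all the other variables. So
\begin{equation}\label{E:recur}
P(\xi)\,g_l(o|\bx_{<l},\xi)=\sum_{\by_l}g_{l-1}(j,\bz_{<l},\by_{\ge l}|\bx_{<l})\,P(\xi,\bz_l|\by_l).
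\end{equation}
Let $g^o(\bx_{<l},\xi)$ be the right side with $\hat g_{l-1}$ in place of $g_{l-1}$. The $L^1$ error of this replacement, summed over $o$ and averaged over $\bx_{<l}$, is negligible. By subadditivity,
\[
\sum_o\sum_\xi\cost_{\ell_{l-1}}(g^o(\cdot,\xi))\le\sum_{o'}\cost_{\ell_{l-1}}(\hat g_{l-1}(o'|\cdot)).
\]

With $\beta=(j,\bx_{<l},\bz_{<l},\by_{>l})$, the product of $P(\bx_{<l})$ and (\ref{E:recur}) equals
\[
P(B_l=\beta)\sum_{\by_l}P(\Pi=\pi,\bY_l=\by_l|B_l=\beta)\,P(\xi,\bz_l|\by_l).
\]
Delete the terms that violate (\ref{E:flat}). Their total mass is negligible. For each $\beta$, the remaining measure on $\by_l$ satisfies the hypothesis of Lemma \ref{L:block} with $(\tau_l,\epsilon_l)$. For the set $\cD$ of that lemma, therefore,
\[
\sum_o\sum_{\bx_{<l}}P(\bx_{<l})\dist(g^o(\bx_{<l},\cdot),\mathbb{R}_+\cD)\quad\text{is negligible.}
\]

Apply Lemma \ref{L:add} to each $g^o$, with $m=\lceil\zeta^{-2}\log(2|\cD|)\rceil$. Take $\ell_l=\ell'$ and $\hat g_l(o|\cdot)=h$. Summed over $o$, each of the three terms in (\ref{E:adderr}) is negligible, the last one because $m$ and the total cost are $2^{O(n)}$. By (\ref{E:block}) and (\ref{E:addcost}), the total cost is multiplied by at most $2^{b(r(\tau_l)+2\delta)+A\epsilon_l+o(n)}$. There are at most $q^q$ steps, so the induction is complete.
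\end{IEEEproof}

\section{The Probability of Drawing a Typical Codebook}\label{S:WHP}

We need the symmetrization and contraction inequalities \cite[Lemma 6.3 and Theorem 4.12]{LT}, in the following combined form. Let $\sigma_1,\ldots,\sigma_M$ be independent uniform signs, independent of the codebook. For any bounded class $\mathcal{G}$ of real functions on $\cX^n$,
\begin{equation}\label{E:contraction}
\E\sup_{g\in\mathcal{G}}\big|P_\bC|g|-P|g|\big|\le4\,\E\sup_{g\in\mathcal{G}}\Big|\frac1M\sum_{i=1}^M\sigma_ig(\bX(i))\Big|.
\end{equation}

\begin{lemma}\label{L:whp}
For $n\ge2$ and any fixed length function $\ell$, a random codebook is $\ell$-typical with probability at least $1-24/n$.
\end{lemma}

\begin{IEEEproof}
For $G$ with $\ell(G)<\infty$, put
\[
a_G=\frac{P(G)}{n^2}+\frac{n^2\ell(G)}M,\qquad S_G=\frac1{Ma_G}\sum_{i=1}^M\sigma_i\I_G(\bX(i)).
\]
Note that $a_G^2\ge4P(G)\ell(G)/M$. For $t\ge1$, Bernstein's inequality gives
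\[
\Pr(|S_G|>t)\le2\exp\Big(-\min\Big\{\frac{t^2Ma_G^2}{4P(G)},\ \frac{3tMa_G}4\Big\}\Big)\le2e^{-t\ell(G)}.
\]
The sum of these bounds over $G$ is at most $2e^{1-t}$. Hence $\E\max_G|S_G|\le3$.

Let $\mathcal{H}$ be the set of $h\ge0$ with $Ph/n^2+n^2\cost_\ell(h)/M\le1$. It lies in the convex hull of $0$ and the functions $\I_G/a_G$. Applying (\ref{E:contraction}) to $\mathcal{G}=\mathcal{H}-\mathcal{H}$ gives
\[
\E\sup_{h,h'\in\mathcal{H}}\big|P_\bC|h-h'|-P|h-h'|\big|\le24.
\]
So the supremum is at most $n$ with probability at least $1-24/n$. Scaling $h$ and $h'$ by a common factor then gives (\ref{E:typical}).
\end{IEEEproof}

\section{Proof of Theorem \ref{T:key}}\label{S:Key}

The functions of Lemma \ref{L:approx} are accurate for most inputs, but the codewords could be among the exceptions. To rule this out, we compare each approximation with the previous one. Both have small cost, so typicality applies to their difference.

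\subsection{The Length Function}

For a partition, an index $l$ and sequences $\by,\bz$, define functions of $\bx$ by
\begin{align*}
\psi_l&:=\frac{P(\by_{>l}|\bx)}{P(\by_{>l})}\,\I\Big\{\frac{P(\by_{>l}|\bx)}{P(\by_{>l})}\le2^{(n-lb)I(X;Y)+\delta n}\Big\},\\
\chi_l&:=\I\big\{P(\bz_{\le l}|\bx)\ge2^{-lbH(Z|X)-\delta n}\big\}.
\end{align*}
Let $\Psi$ consist of all the functions $\psi_l$, $\psi_l\chi_l$ and $\psi_{l-1}P(\bz_l|\bx_l,\by_l)$. Where $p(y|x)=0$, take $P(z|x,y)$ to be any distribution.

The members of $\Psi$ have $2^{O(n)}$ superlevel sets in all. There are also $2^{O(n)}$ choices of a partition into at most $q^q$ blocks, a regular class and an index $l$. So there is a single length function $\ell$ on $\cX^n$, \emph{independent of $f$ and of the codebook}, such that
\[
\ell\big(\{\bx:\bx_{\le l}\in G,\ \psi(\bx)\ge t\}\big)\le\ell_l(G)+O(n)
\]
for all these choices, all $\psi\in\Psi$, and all $G$ and $t$. Consequently, for any function $h\ge0$ of $\bx_{\le l}$,
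\begin{equation}\label{E:product}
\cost_\ell(h\psi)\le O(n)\,(\max\psi)\,\cost_{\ell_l}(h).
\end{equation}

Let $\cC$ be $\ell$-typical, and fix any relay mapping and decoder. We shall show that the probability in (\ref{E:key}) is at most $\eta+o(1)$. By Lemma \ref{L:whp}, and since $\eta$ is arbitrary, this proves the theorem.

\subsection{Passing to the Codebook}

For a family $F=(F(o|\cdot))_o$ of functions of $\bx$, write
\[
\|F\|=\sum_oP|F(o|\cdot)|,\qquad\|F\|_\cC=\sum_oP_\cC|F(o|\cdot)|,\qquad\cost(F)=\sum_o\cost_\ell(F(o|\cdot)).
\]
Fix a regular class $\pi$, and put
\begin{align*}
F_l(o|\bx)&:=P(\Pi=\pi,O_l=o|\bX=\bx)=g_l(o|\bx_{\le l})\frac{P(\by_{>l}|\bx)}{P(\by_{>l})},\\
\hat F_l(o|\bx)&:=\hat g_l(o|\bx_{\le l})\,\psi_l(\bx).
\end{align*}
By Lemma \ref{L:approx} and Hoeffding's inequality, $\|\hat F_l-F_l\|$ is negligible. We have $F_l=\Phi_lF_{l-1}$, where
\[
(\Phi_lF)(j,\bz_{\le l},\by_{>l}|\bx):=\sum_{\by_l}F(j,\bz_{<l},\by_{\ge l}|\bx)\,P(\bz_l|\bx_l,\by_l).
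\]
For each $\bx$, $\Phi_l$ is a Markov kernel, so it increases neither $\|\cdot\|$ nor $\|\cdot\|_\cC$. In particular, $\|\Phi_l\hat F_{l-1}-F_l\|$ is negligible.

Define the points
\[
(r_l,s_l):=\frac1L\Big[\sum_{k\le l}(r(\tau_k),s(\tau_k))+(L-l)\,(I(X;Y),0)\Big]\in\cR(p_0).
\]
By (\ref{E:approx}), (\ref{E:product}), regularity and $|\cZ|^b\le2^{\delta n}$,
\begin{equation}\label{E:costs}
\cost(\hat F_l)\le2^{n(r_l+4\delta)+o(n)},\qquad\cost(\Phi_l\hat F_{l-1})\le2^{n(r_{l-1}+5\delta)+o(n)}.
\end{equation}
Since $s_0=0$, (\ref{E:delta}) gives $r_0<R-7\delta$. Let $l(\pi)$ be the largest $l\le L$ such that $r_k\le R-6\delta$ for all $k\le l$.

Call a quantity depending on $\pi$ \emph{small} if its sum over the regular classes is $o(1)$. Negligible quantities are small, and so is $P(\Pi=\pi)/n$. Since $\|F_l\|=P(\Pi=\pi)$, summing (\ref{E:typical}) over $o$ yields the following rule.

\begin{quote}
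\emph{Transfer rule.} If two nonnegative families $F,F'$ have cost at most $2^{n(R-\delta)+o(n)}$, and $\|F-F_l\|$ and $\|F'-F_l\|$ are negligible, then $\|F-F'\|_\cC$ is small.
\end{quote}

For $1\le l\le l(\pi)$, the rule applies to $\Phi_l\hat F_{l-1}$ and $\hat F_l$. So the last term is small in
\begin{equation}\label{E:step}
\|F_l-\hat F_l\|_\cC\le\|F_{l-1}-\hat F_{l-1}\|_\cC+\|\Phi_l\hat F_{l-1}-\hat F_l\|_\cC.
\end{equation}
At $l=0$, with all sums taken over the regular classes,
\begin{align}
P_\cC(\Pi\text{ is not regular})+\sum_\pi\|F_0-\hat F_0\|_\cC
&=1-\sum_\pi\|\hat F_0\|_\cC\label{E:a}\\
&\le1-\sum_\pi\|\hat F_0\|+o(1)\label{E:b}\\
&\le\eta+o(1).\label{E:c}
\end{align}
Here (\ref{E:a}) holds because $0\le\hat F_0\le F_0$, (\ref{E:b}) follows from (\ref{E:typical}) with $h'=0$ and from (\ref{E:costs}), and (\ref{E:c}) follows from Lemma \ref{L:class}. Iterating (\ref{E:step}), we obtain
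\begin{equation}\label{E:transfer}
P_\cC(\Pi\text{ is not regular})+\sum_\pi\|F_{l(\pi)}-\hat F_{l(\pi)}\|_\cC\le\eta+o(1).
\end{equation}

It remains to show that the event in (\ref{E:key}), intersected with $\{\Pi=\pi\}$, has probability at most $\|F_{l(\pi)}-\hat F_{l(\pi)}\|_\cC$ plus a small term. There are two cases.

\subsection{When $l(\pi)=L$}

Let $\hat w(o)$ be the decoder's output on $o=(j,\bz)$. The cost of a function is at least its maximum, so
\[
P_\cC(\Pi=\pi,\hat W=W)=\frac1M\sum_oF_L(o|\bx(\hat w(o)))\le\|F_L-\hat F_L\|_\cC+\frac{\cost(\hat F_L)}M.
\]
The last term is negligible by (\ref{E:costs}).

\subsection{When $l(\pi)<L$}

Write $l=l(\pi)$. We have $r_{l+1}>R-6\delta$ and $|r_{l+1}-r_l|\le(\log|\cX|)/q\le\delta$. Hence $s_l\ge w+5\delta$ by (\ref{E:delta}).

We first bound the likelihood of $J$ under $P$. By Bayes' rule,
\begin{equation}\label{E:bayes}
\frac{P(J|\bV_{\le k},\bY_{>k})}{P(J|\bV_{<k},\bY_{\ge k})}=\frac{P(\bY_k|\bV_k)}{P(\bY_k|B_k,\bV_k)}.
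\end{equation}
The next statements hold on $\{\Pi=\pi\}$ outside an event of negligible probability. The numerator on the right of (\ref{E:bayes}) is at most $2^{-bH(Y|V)+o(n)}$. By (\ref{E:flat}), and since $\bV_k$ is generated from $\bY_k$ by a memoryless channel, $(\bu,\bY_k,\bV_k)$ is $\tau_k$-typical for some $\bu\in\cL(B_k)$. This confines $\bY_k$ to a set determined by $(B_k,\bV_k)$, of size at most $2^{bH_{\tau_k}(Y|U,V)+o(n)}$. The denominator is therefore at least $\zeta$ divided by this size. By (\ref{E:s}), the ratio (\ref{E:bayes}) is at most $2^{-b(s(\tau_k)-\delta)+o(n)}$. Multiplying over $k\le l$ and using $f(J|\bY)\le2^{1-\phi}$ gives
\begin{equation}\label{E:likelihood}
P(J|\bV_{\le l},\bY_{>l})\le2^{-\phi-n(s_l-\delta)+o(n)}.
\end{equation}

Now truncate the approximation. Put
\[
\theta(o):=P(\by_{>l})\,2^{-\phi-n(s_l-3\delta)-lbH(Z|X)},\qquad
F^\sharp(o|\bx):=\min\{\hat g_l(o|\bx_{\le l}),\theta(o)\}\,\psi_l(\bx)\chi_l(\bx).
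\]
Note that $g_l(o|\bx_{\le l})\le P(j|\bv_{\le l},\by_{>l})P(\bz_{\le l}|\bx)P(\by_{>l})$. By (\ref{E:likelihood}) and Hoeffding's inequality, the event that $\Pi=\pi$ and either $g_l>\theta$ or $\chi_l=0$ has negligible probability under $P$. Thus $\|F^\sharp-F_l\|$ is negligible. By (\ref{E:approx}) and (\ref{E:product}), $F^\sharp$ obeys the same cost bound as $\hat F_l$. The transfer rule shows that $\|F^\sharp-\hat F_l\|_\cC$ is small. By construction, for \emph{every} $\bx$,
\begin{equation}\label{E:cap}
F^\sharp(o|\bx)\le2^{-\phi-n(s_l-4\delta)}P(\bz_{\le l},\by_{>l}|\bx).
\end{equation}

On $\{\Pi=\pi\}$ we have $f(J|\bY)\ge2^{-\phi}$. So the event in (\ref{E:key}) forces $J$ into the set
\[
\mathcal{J}(\bX,\bZ):=\{j:P(j|\bX,\bZ)\ge2^{-\phi-nw}\},
\]
which has at most $2^{\phi+nw}$ elements. Therefore
\begin{align*}
P_\cC(\Pi=\pi,\ J\in\mathcal{J}(\bX,\bZ))
&=P_\cC\sum_{o,\bz_{>l}}F_l(o|\bx)\,P(\bz_{>l}|\bx,\by_{>l})\,\I\{j\in\mathcal{J}(\bx,\bz)\}\\
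&\le\|F_l-F^\sharp\|_\cC+2^{n(w-s_l+4\delta)}\\
&\le\|F_l-\hat F_l\|_\cC+\|\hat F_l-F^\sharp\|_\cC+2^{-\delta n},
\end{align*}
where the first inequality uses (\ref{E:cap}). The last two terms are small. Together with the first case and (\ref{E:transfer}), this proves Theorem \ref{T:key}.\hfill$\blacksquare$

\section{Rate Needed on the Relay Link}\label{S:Relay}

The link must carry the part of the message that the destination cannot get from $\bZ$, and also the description of noise required by Theorem \ref{T:key}. The following lemma makes this precise.

\begin{lemma}\label{L:link}
For a time-division random codebook, let $c_k$ be $I(X;Z)$ under $p_k$, and let
\[
\omega_k:=\min\{s:(r,s)\in\cR(p_k),\ r\ge R_k\},
\]
with $\min\emptyset=\infty$. Then $\Suc(\bC)\to0$ in probability unless
\begin{equation}\label{E:link}
R+\sum_k\alpha_k\omega_k\le R_0+\sum_k\alpha_kc_k.
\end{equation}
\end{lemma}

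\begin{IEEEproof}
In this proof, subscripts refer to segments, and under $P$ the input in segment $k$ is i.i.d.\ according to $p_k$. If (\ref{E:link}) fails, choose real numbers $w_k<\omega_k$ and $\delta'>0$ with
\[
R+\sum_k\alpha_kw_k\ge R_0+\sum_k\alpha_kc_k+2\delta'.
\]
Define
\[
\imath_k:=\log\frac{P(J|\bV_{<k},\bY_{\ge k})}{P(J|\bV_{\le k},\bY_{>k})}.
\]

Fix the codebook and an index $k$. Condition on the messages and the destination's outputs in all the other segments, and on $\bY_{>k}$. These are independent of segment $k$. What remains is a system with the single codebook of segment $k$, the relay mapping $P(j|\bv_{<k},\by_k,\by_{>k})$, which has $2^{O(n_k)}$ indices, and a decoder for $W_k$. For this system, $\imath_k$ is the logarithm in (\ref{E:key}).

If $w_k\ge0$, Theorem \ref{T:key} shows that $P_\bC(\hat W=W,\ \imath_k\le n_kw_k)\to0$ in probability, uniformly over relay mappings and decoders. If $w_k<0$, the same holds because $\imath_k$ is a log-likelihood ratio, so that $P_\cC(\imath_k\le n_kw_k)\le2^{n_kw_k}$.

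Now $\sum_k\imath_k\le-\log P(J|\bX,\bZ)$. Also, averaged over the codebook, $(\bX,\bZ)$ has distribution $P$, so the law of large numbers applies to it. Up to a term that vanishes in probability, we may therefore restrict the event $\hat W=W$ by the two conditions
\[
P(J|\bX,\bZ)\le2^{-\sum_kn_kw_k},\qquad P(\bZ|\bX)\le2^{\sum_kn_kc_k+n\delta'}P(\bZ).
\]
Each pair $(j,\bz)$ is decoded to one message. With $M$ the total number of messages, the restricted event has probability at most
\[
\frac1M\sum_{j,\bz}P(\bz)\,2^{\sum_kn_k(c_k-w_k)+n\delta'}\le2^{-n\delta'+o(n)},
\]
which tends to zero.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{T:TD}]
Part 1): By the definition of the concave envelope, some finite mixture of decode-and-forward and compress-and-forward, with distributions in $\cP$, has average link rate $R_0$ and average rate above $R$. Run each scheme in its own segment, with its share of the link.

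Part 2): By Lemma \ref{L:link}, it suffices to show that (\ref{E:link}) implies $R\le R^*_\cP(R_0)$. For each $k$, write a point attaining $\omega_k$ as a convex combination of the points that generate $\cR(p_k)$. Weighting by $\alpha_k$ gives a finite mixture of \emph{modes}. Mode $i$ has an input distribution in $\cP$, a value $c^{(i)}=I(X;Z)$, and a pair $(r^{(i)},s^{(i)})$ equal to $(I(X;Y),0)$ or to $(I(X;U,Z),I(U;Y|X,Z))$. We may assume $r^{(i)}\ge c^{(i)}$, since otherwise the mode can be replaced by one with constant $U$. The averages $\bar r,\bar s,\bar c$ over the mixture satisfy
\[
R\le\bar r,\qquad R\le\bar c+R_0-\bar s.
\]

At link rate $r^{(i)}-c^{(i)}+s^{(i)}$, one of $R_{\rm DF}$ and $R_{\rm CF}$ is at least $r^{(i)}$. For the second kind of mode, this is because $I(U;Y|Z)=I(U;X|Z)+I(U;Y|X,Z)$. With $\bar R_0=\bar r-\bar c+\bar s$, concavity gives $R^*_\cP(\bar R_0)\ge\bar r$ and $R^*_\cP(0)\ge\bar c$.

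A nonnegative concave function on $[0,\infty)$ is nondecreasing. So if $\bar R_0\le R_0$, then $R^*_\cP(R_0)\ge\bar r\ge R$. If $\bar R_0>R_0$, concavity gives
\[
R^*_\cP(R_0)\ge\bar c+\frac{R_0}{\bar R_0}(\bar r-\bar c)=\bar c+R_0-\frac{R_0}{\bar R_0}\,\bar s\ge R,
\]
as required.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{T:single}]
The first case is the compress-and-forward theorem recalled in Section \ref{S:Pre}. For the second, the hypothesis gives
\[
R_{\rm DF}(p_0,\cdot)\le I(X;Y)\le I(X;Z)\le R_{\rm CF}(p_0,\cdot).
\]
Since $R_{\rm CF}(p_0,\cdot)$ is concave, it equals $R^*_{\{p_0\}}$. Part 2) of Theorem \ref{T:TD}, with one segment, completes the proof.
\end{IEEEproof}

\appendices
\section{Proof of Lemma \ref{L:pin}}\label{A:A}

Let $e(a,c)$ be the mean of $H(Y_i|J,V_S,Y_T)$ over uniformly chosen disjoint sets $\{i\},S,T$ with $|S|=a$ and $|T|=c$. It lies in $[0,\log|\cY|]$ and is nonincreasing in each argument.

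Order the coordinates uniformly at random, and cut them into $q^k$ consecutive blocks of size $b=n/q^k$. By the chain rule, the means of $\sum_l\sum_iH(Y_i|B_l)$ and of $\sum_lH(\bY_l|B_l)$ are
\[
E_k=\sum_ab\,e(a,n-a-b),\qquad D_k=\sum_a\sum_{i=a+1}^{a+b}e(a,n-i),
\]
where $a$ runs over $0,b,\ldots,n-b$.

To compare $E_{k+1}$ with $D_k$, put $b'=b/q$. Suppose that position $i$ lies in the block $(a,a+b]$ and in its sub-block $(a',a'+b']$. It contributes $e(a',n-a'-b')$ to $E_{k+1}$. If this sub-block is not the last one in its block, monotonicity bounds the contribution by $e(a,n-i-b')$, which is the contribution of position $i+b'$ to $D_k$. The last sub-blocks contain $n/q$ positions in all. Hence
\[
E_{k+1}\le D_k+\frac nq\log|\cY|,
\]
and so
\[
\sum_{k=1}^q(E_k-D_k)\le E_1-E_{q+1}+n\log|\cY|\le2n\log|\cY|.
\]
Some $k\le q$ therefore has $E_k-D_k\le(2n/q)\log|\cY|\le\gamma n$, and some ordering does at least as well as the mean.\hfill$\blacksquare$

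\end{document}
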